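\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\SRV}{\mathrm{SARCV}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Log}{Log}
\DeclareMathOperator{\osc}{osc}
\allowdisplaybreaks

\begin{document}

\title[Strong law for realised covariation in Hilbert space]{A strong law of large numbers for realised covariation in Hilbert spaces, with sharp integrability conditions}
\author{Claude}
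\date{Autonomous unpublished manuscript}

\begin{abstract}
The semigroup-adjusted realised covariation of a mild solution to a stochastic evolution equation is known to converge in probability, in the Hilbert--Schmidt norm, to the integrated covariance. This article shows that it converges almost surely, along the full sequence of grids of mesh $1/n$, uniformly in time and in the trace norm. Let $v$ be the squared Hilbert--Schmidt norm of the volatility. For an arbitrary $C_0$-semigroup, pathwise integrability of $v\log v$ suffices, and no smaller power of the logarithm does. For quasi-contractive semigroups the exact Orlicz condition is integrability of $v\log\log\log\log v$, and it cannot be weakened even for the realised variance of a scalar It\^o integral. If the volatility is independent of the noise, no additional condition is needed.
\end{abstract}

\maketitle

\section{Introduction}

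Sums of squared increments are the basic tool for measuring volatility from high-frequency data. For finite-dimensional semimartingales their limit theory was developed by \cite{BNS2004} and \cite{Jacod2008}, among others, and is presented in the monograph \cite{JP2012}. The laws of large numbers in this theory are weak laws. They do not say that the estimates converge along the trajectory that is actually observed.

Almost sure convergence is more delicate. For Brownian motion it holds along nested partitions (\cite{Levy1940}) and along partitions of mesh $o(1/\log n)$ (\cite{Dudley1973}), while mesh $O(1/\log n)$ is not enough (\cite{Vega1974}). \cite{KG1975} extended Dudley's result to a class of processes with Gaussian increments. For continuous martingales, \cite{Monroe1976} showed that the sums can be unbounded even along nested partitions.

In this paper the observed process takes values in a separable Hilbert space $H$ and has the form
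\begin{equation}\label{eq:Y}
Y_t=\cS(t)Y_0+\int_0^t\cS(t-s)\alpha_s\,ds+\int_0^t\cS(t-s)\sigma_s\,dW_s,\qquad t\in[0,T],
\end{equation}
where $\cS$ is a $C_0$-semigroup and $W$ is a cylindrical Wiener process. Mild solutions of semilinear stochastic partial differential equations are of this type, see \cite{DPZ2014}, and in general they are not semimartingales. With $\Delta_n=1/n$ and $t_i=i\Delta_n$, \cite{BSV2022} introduced the \emph{semigroup-adjusted realised covariation}
\begin{equation}\label{eq:SARCV}
\SRV^n_t=\sum_{i=1}^{\lfloor nt\rfloor}\big(Y_{t_i}-\cS(\Delta_n)Y_{t_{i-1}}\big)^{\otimes2}
\end{equation}
as an estimator of $\int_0^t\sigma_s\sigma_s^*ds$.

The main theorem of their 2020 preprint states that the error tends to zero in mean, uniformly in $t$ and in the Hilbert--Schmidt norm, and it gives a rate. It assumes mean-square H\"older continuity and bounded fourth moments of the volatility, together with a compactness condition or uniform continuity of $\cS$. Convergence in probability is now known without these hypotheses, see \citet[Theorem 3.1]{BSV2024}, where a central limit theorem is also proved. \cite{Schroers2024} covers drivers with jumps, and \cite{PS2025} treat unadjusted increments of parabolic equations. All these laws of large numbers hold in probability or in mean, and in the Hilbert--Schmidt norm.

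We prove the strong law, in the trace norm, and determine how much integrability of $v_s=\|\sigma_s\|_{\HS}^2$ it requires. There are three regimes.
\begin{itemize}
\item For an arbitrary semigroup it suffices that the paths of $v$ lie in $L\log L$. For every $\beta<1$ the strong law can fail in $L(\log L)^\beta$.
\item For quasi-contractive semigroups it suffices that they lie in the class $L\log\log\log\log L$. In every larger Orlicz class the strong law can fail, already when $H=\R$ and $\cS\equiv I$.
\item If $\sigma$ is independent of $W$, then $v\in L^1$ suffices, for every semigroup.
\end{itemize}
No moments, no regularity in time and no compactness condition are assumed. Sufficiency in the first regime rests on an exponential bound and the Borel--Cantelli lemma, as in Dudley's theorem. The other two regimes lie beyond that argument and need maximal inequalities over the sampling frequency. As far as we know, the second is new even for the classical realised variance.

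Section \ref{sec:prelim} fixes the notation and states the results that we quote. The strong law and its sharpness are formulated in Section \ref{sec:SLLN} and illustrated in Section \ref{sec:appl}. Section \ref{sec:proofs} contains the proofs and Section \ref{sec:disc} some open questions. Three auxiliary lemmas are proved in the Appendix.

\section{Notation and some preliminary results}\label{sec:prelim}

We work on a filtered probability space $(\Omega,\mathcal F,(\mathcal F_t),\Prob)$ with the usual conditions. The spaces $U$ and $H$ are real separable Hilbert spaces. The operator, Hilbert--Schmidt and trace norms are written $\|\cdot\|_{\op}\le\|\cdot\|_{\HS}\le\|\cdot\|_1$. We put $x\otimes y=\langle x,\cdot\rangle y$ and $x^{\otimes 2}=x\otimes x$. As $\|x\otimes y\|_1=\|x\|\|y\|$, finite families of vectors satisfy
\begin{equation}\label{eq:perturb}
\Big\|\sum_i\big((x_i+y_i)^{\otimes2}-x_i^{\otimes2}\big)\Big\|_1\le\sum_i\|y_i\|^2+2\Big(\sum_i\|x_i\|^2\sum_i\|y_i\|^2\Big)^{1/2}.
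\end{equation}
Iterated logarithms are defined on $[0,\infty)$ by
\[
\Log_1x=\log(e+x),\qquad\Log_{k+1}x=\Log_1(\Log_kx).
\]
They are increasing, at least $1$, and satisfy $\Log_k(x^4)\le4\Log_kx$.

\subsection{Hilbert-space-valued stochastic integrals}
Let $W$ be a cylindrical $(\mathcal F_t)$-Wiener process on $U$. A $Q$-Wiener driver is covered by reading $\sigma Q^{1/2}$ for $\sigma$. Throughout, $Y_0$ is $\mathcal F_0$-measurable, $\alpha$ and $\sigma$ are predictable with values in $H$ and $L_{\HS}(U,H)$, and
\begin{equation}\label{eq:standing}
\int_0^T(\|\alpha_s\|+v_s)\,ds<\infty\quad\text{a.s.},\qquad\text{where }v_s=\|\sigma_s\|_{\HS}^2.
\end{equation}
Then \eqref{eq:Y} defines $Y_t$ almost surely for each $t$, which is all that \eqref{eq:SARCV} requires. We write
\[
\Gamma_t=\int_0^t\sigma_s\sigma_s^*\,ds,\qquad M=\sup_{t\le T\vee1}\|\cS(t)\|_{\op}.
\]

Let $X=\int_0^\cdot\phi\,dW$ be a stochastic integral in a separable Hilbert space, and put $\osc(X;I)=\sup_{s,t\in I}\|X_t-X_s\|$. The Burkholder--Davis--Gundy inequality holds in $L^p$ with a constant of order $\sqrt p$, see \cite{Seidler2010}. Apply it to $\one_F\one_{(\rho,\rho']}\phi$, where $\rho\le\rho'\le T$ are stopping times and $F\in\mathcal F_\rho$. This gives a universal $c_0\ge1$ such that
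\begin{equation}\label{eq:BDG}
\EE\big[\osc(X;[\rho,\rho'])^{2p}\,\big|\,\mathcal F_\rho\big]\le(c_0p)^p\,\EE\Big[\Big(\int_\rho^{\rho'}\|\phi_s\|_{\HS}^2ds\Big)^p\,\Big|\,\mathcal F_\rho\Big],\qquad p\in\N.
\end{equation}
The following consequence, with $c_1=3ec_0$, is proved in the Appendix.

\begin{lemma}\label{lem:osc}
Let $\rho_0\le\dots\le\rho_q\le T$ be stopping times and $w_i=\int_{\rho_{i-1}}^{\rho_i}\|\phi_s\|^2_{\HS}ds$. Suppose that $w_i\le b$ for all $i$ and $\sum_iw_i\le a$, for constants $a,b>0$. Then
\[
\Prob\Big(\sum_{i=1}^q\osc(X;[\rho_{i-1},\rho_i])^2>c_1(a+bx)\Big)\le e^{-x},\qquad x\ge0.
\]
\end{lemma}

\subsection{Three quoted results}\leavevmode
\begin{itemize}
\item[(F1)] \emph{Bernstein's inequality} (\citealp[Theorem 3.3]{Pinelis1994}). Let $d_1,\dots,d_q$ be martingale differences in a separable Hilbert space. Suppose that the conditional expectation of $\|d_i\|^p$ given the past is at most $p!\,b^p/2$ for all $i$ and all integers $p\ge2$. Then
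\[
\Prob\Big(\max_{k\le q}\Big\|\sum_{i\le k}d_i\Big\|\ge x\Big)\le2\exp\Big(-\frac{x^2}{2(qb^2+bx)}\Big),\qquad x>0.
\]
\item[(F2)] \emph{Unitary dilation} (\citealp[Chapter I]{SNF1970}). Every $C_0$-semigroup of contractions on $H$ has the form $P\,\mathcal U(t)|_H$. Here $\mathcal U$ is a unitary $C_0$-group on a separable Hilbert space containing $H$, and $P$ is the orthogonal projection onto $H$.
\item[(F3)] \emph{Babenko's basis} (\citealp{Babenko1948}; see also \citealp{HMW1973}). For $0<\gamma<1$, the Fourier partial sum operators are uniformly bounded on $L^2((-\pi,\pi),|x|^{-\gamma}dx)$.
\end{itemize}

\section{The strong law of large numbers}\label{sec:SLLN}

We say that \emph{the strong law holds} if
\begin{equation}\label{eq:SLLN}
\lim_{n\to\infty}\ \sup_{0\le t\le T}\Big\|\SRV_t^n-\int_0^t\sigma_s\sigma_s^*\,ds\Big\|_1=0\qquad\text{almost surely}.
\end{equation}

\subsection{Technical assumptions}
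The three conditions below are alternatives. Each is imposed in addition to \eqref{eq:standing}.

\begin{assumption}\label{as:general}
Almost surely, $\int_0^Tv_s\Log_1(v_s)\,ds<\infty$.
\end{assumption}

We call $\cS$ \emph{quasi-contractive} if $\|\cS(t)\|_{\op}\le e^{\kappa t}$ for some $\kappa\ge0$ and all $t\ge0$, possibly after passing to an equivalent Hilbert norm.

\begin{assumption}\label{as:contractive}
$\cS$ is quasi-contractive and, almost surely, $\int_0^Tv_s\Log_4(v_s)\,ds<\infty$.
\end{assumption}

\begin{assumption}\label{as:indep}
The process $\sigma$ is independent of $W$.
\end{assumption}

\begin{remark}
The fourth moment condition in the preprint of \cite{BSV2022} reads $\sup_s\EE[v_s^2]<\infty$. By itself it implies Assumption \ref{as:general}.
\end{remark}

\subsection{The main result}

\begin{theorem}\label{thm:main}
Let $Y$ be given by \eqref{eq:Y}, with coefficients satisfying \eqref{eq:standing}.
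\begin{itemize}
\item[(i)] Under any one of Assumptions \ref{as:general}, \ref{as:contractive} and \ref{as:indep}, the strong law \eqref{eq:SLLN} holds.
\item[(ii)] Without these assumptions, the supremum in \eqref{eq:SLLN} tends to zero in probability. It tends to zero in mean if $\EE[(\int_0^T\|\alpha_s\|ds)^2+\int_0^Tv_sds]<\infty$.
\end{itemize}
\end{theorem}

For bounded volatility paths, the proof also gives an almost sure counterpart of the known rate in mean.

\begin{proposition}\label{prop:rate}
Suppose that $\sup_{s\le T}v_s$ and $\int_0^T\|\alpha_s\|^2ds$ are almost surely finite. Then, almost surely,
\[
\sup_{t\le T}\|\SRV^n_t-\Gamma_t\|_{\HS}=O\Big(\sqrt{\Delta_n\log n}+\int_0^T\sup_{x\le\Delta_n}\|(I-\cS(x))\sigma_s\|_{\op}\,ds\Big).
\]
\end{proposition}

\subsection{Sharpness of the assumptions}
In both counterexamples $T=1$, $Y_0=0$, $\alpha=0$, and $W$ is a real Brownian motion. The first concerns the ordinary realised variance.

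\begin{theorem}\label{thm:scalar}
Let $\psi:[0,\infty)\to[0,\infty)$ be nondecreasing and satisfy
\[
\liminf_{x\to\infty}\psi(x)/\Log_4x=0.
\]
There is a real predictable $\sigma$ with $\int_0^1\sigma_s^2(1+\psi(\sigma_s^2))\,ds\le1$ such that $Y=\int_0^\cdot\sigma\,dW$ satisfies
\[
\limsup_{n\to\infty}\sum_{i=1}^n(Y_{i/n}-Y_{(i-1)/n})^2=\infty\qquad\text{a.s.}
\]
This remains true if $n$ runs through the powers of two only.
\end{theorem}

Combining Theorems \ref{thm:main} and \ref{thm:scalar} gives an exact criterion.

\begin{corollary}
Let $\psi:[0,\infty)\to[0,\infty)$ be nondecreasing. The condition $\int_0^Tv_s\psi(v_s)ds<\infty$ a.s.\ guarantees the strong law in all models with a quasi-contractive semigroup if and only if $\liminf_{x\to\infty}\psi(x)/\Log_4x>0$.
\end{corollary}

The second counterexample shows that quasi-contractivity cannot be dropped from Assumption \ref{as:contractive}, and that the power of the logarithm in Assumption \ref{as:general} cannot be lowered.

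\begin{theorem}\label{thm:semigroup}
For every $\beta\in(0,1)$ there are a uniformly bounded $C_0$-semigroup on a separable Hilbert space and a predictable $\sigma$ such that $\int_0^1v_s(\Log_1v_s)^\beta ds$ is bounded by a constant, while
\[
\limsup_{n\to\infty}\|\SRV_1^n\|_{\op}=\infty\qquad\text{a.s.}
\]
\end{theorem}

\section{Applications}\label{sec:appl}

\subsection{Semigroups}
Uniformly continuous semigroups are quasi-contractive. So Assumption \ref{as:contractive} is the relevant one for continuous It\^o semimartingales in any dimension. The same is true for heat semigroups on $L^2$ and for wave groups in the energy norm.

It is also true for the Heath--Jarrow--Morton--Musiela equation on the forward curve space with squared norm $h(0)^2+\int_0^\infty h'(x)^2e^{\theta x}dx$, $\theta>0$. Indeed, replacing $h(0)$ by $h(\infty)$ gives an equivalent norm in which the left shifts are contractions.

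\subsection{Stochastic volatility models}
If the paths of $v$ are bounded, then \eqref{eq:SLLN} holds for every semigroup and every form of leverage. This covers all volatilities that are c\`adl\`ag in $L_{\HS}(U,H)$, such as the Ornstein--Uhlenbeck and rough models discussed in \cite{BSV2022}. No moments have to be checked.

The trace norm is the natural one for principal component analysis. For the decreasingly ordered eigenvalues of positive trace-class operators one has $\sum_k|\lambda_k(B)-\lambda_k(B')|\le\|B-B'\|_1$, see \citet[Chapter 1]{Simon2005}. Hence \eqref{eq:SLLN} gives almost sure convergence of the whole spectrum in $\ell^1$. On $\{\Gamma_T\neq0\}$, the estimated proportion of variation explained by the first $d$ factors therefore converges almost surely, uniformly in $d$.

\section{Proofs}\label{sec:proofs}

In Sections \ref{sec:trunc}--\ref{sec:mainproof}, $C$ and $C'$ denote constants that depend only on $\cS$ and $T$. For an integrand $\sigma$ we put
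\[
\varepsilon(s,t)=\int_s^t\cS(t-u)\sigma_u\,dW_u,\qquad
\Gamma_t^n(\sigma)=\sum_{i=1}^{\lfloor nt\rfloor}\varepsilon(t_{i-1},t_i)^{\otimes2},
\]
\[
R_n(\sigma)=\Tr\Gamma^n_T(\sigma)=\sum_{i=1}^{\lfloor nT\rfloor}\|\varepsilon(t_{i-1},t_i)\|^2,\qquad
\cS^n_s=\cS\big(\lceil ns\rceil/n-s\big).
\]
Thus $\varepsilon(t_{i-1},t_i)=\int_{t_{i-1}}^{t_i}\cS_s^n\sigma_s\,dW_s$.

The adjusted increment in \eqref{eq:SARCV} equals $\varepsilon(t_{i-1},t_i)+y_i$, where $y_i=\int_{t_{i-1}}^{t_i}\cS^n_s\alpha_sds$. Pathwise,
\begin{equation}\label{eq:drift}
\sum_i\|y_i\|^2\le M^2\max_i\int_{t_{i-1}}^{t_i}\|\alpha_s\|ds\int_0^T\|\alpha_s\|ds\longrightarrow0.
\end{equation}
By \eqref{eq:perturb}, it is therefore enough to prove almost sure convergence, or convergence in probability, for $\Gamma^n(\sigma)$ in place of $\SRV^n$.

\subsection{Truncated volatility}\label{sec:trunc}

\begin{lemma}\label{lem:bounded}
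Suppose that $v\le K$ for a constant $K>0$, and let
\[
D^n_t=\Gamma^n_t(\sigma)-\int_0^{\lfloor nt\rfloor/n}\cS^n_s\sigma_s(\cS^n_s\sigma_s)^*ds.
\]
Then, for $n\ge2$,
\[
\Prob\Big(\sup_{t\le T}\big(\|D^n_t\|_{\HS}+|\Tr D^n_t|\big)>CK\sqrt{\Delta_n\log n}\Big)\le2n^{-2}.
\]
\end{lemma}

\begin{proof}
Let $\zeta_i=D^n_{t_i}-D^n_{t_{i-1}}$. By the It\^o isometry, $d_i=(\zeta_i,\Tr\zeta_i)$ are martingale differences in $L_{\HS}(H)\oplus\R$. They satisfy
\[
\|d_i\|\le\sqrt2\,\|\zeta_i\|_1\le\sqrt2\,\big(\|\varepsilon(t_{i-1},t_i)\|^2+M^2K\Delta_n\big).
\]
By \eqref{eq:BDG} and $p^p\le e^pp!$, (F1) applies with $b=C'K\Delta_n$ and $q\le nT$. For $x=C''K\sqrt{\Delta_n\log n}$ we have
\[
\frac{x^2}{2(qb^2+bx)}\ge\frac{(C'')^2\log n}{2(T(C')^2+C'C'')},
\]
which is at least $2\log n$ if the constant $C''$ is large enough.
\end{proof}

\begin{proposition}\label{prop:trunc}
Let $0<K_n\le n^{1/4}$ be constants with $K_n\to\infty$. Then, almost surely,
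\[
\sup_{t\le T}\big\|\Gamma^n_t(\sigma\one_{\{v\le K_n\}})-\Gamma_t\big\|_1\longrightarrow0.
\]
\end{proposition}

\begin{proof}
Write $B^n_t=\Gamma^n_t(\sigma\one_{\{v\le K_n\}})$ and $\phi^n_s=\cS^n_s\sigma_s\one_{\{v_s\le K_n\}}$. Since $\cS^n_s\to I$ strongly and $\sigma_s$ is Hilbert--Schmidt, $\|\phi_s^n-\sigma_s\|_{\HS}\to0$. Dominated convergence gives $\int_0^T\|\phi^n_s(\phi^n_s)^*-\sigma_s\sigma_s^*\|_1ds\to0$ almost surely. Also $\sup_t\|\Gamma_t-\Gamma_{\lfloor nt\rfloor/n}\|_1\to0$. Lemma \ref{lem:bounded} and the Borel--Cantelli lemma now yield
\begin{equation}\label{eq:HStrace}
\sup_{t\le T}\|B^n_t-\Gamma_t\|_{\HS}\to0\quad\text{and}\quad\Tr B^n_T\to\Tr\Gamma_T\qquad\text{a.s.}
\end{equation}

We pass to the trace norm by a classical argument for positive operators, cf.\ \citet[Chapter 2]{Simon2005}. Let $P$ be an orthogonal projection of finite rank $d$, and $P^\perp=I-P$. For a positive trace-class operator $B$,
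\[
\|B-PBP\|_1\le\|P^\perp B\|_1+\|PBP^\perp\|_1\le2\big(\Tr B\,\Tr(P^\perp B)\big)^{1/2}.
\]
Both $B^n_t$ and $\Gamma_t$ increase with $t$, so
\[
\|B^n_t-\Gamma_t\|_1\le\sqrt d\,\|B^n_t-\Gamma_t\|_{\HS}+2\big(\Tr B^n_T\Tr(P^\perp B^n_T)\big)^{1/2}+2\big(\Tr\Gamma_T\Tr(P^\perp\Gamma_T)\big)^{1/2}.
\]
By \eqref{eq:HStrace}, $\Tr(P^\perp B^n_T)=\Tr B^n_T-\Tr(PB^n_T)\to\Tr(P^\perp\Gamma_T)$. Hence
\[
\limsup_n\sup_t\|B^n_t-\Gamma_t\|_1\le4\big(\Tr\Gamma_T\Tr(P^\perp\Gamma_T)\big)^{1/2}.
\]
The right-hand side tends to zero as $P\uparrow I$.
\end{proof}

By Proposition \ref{prop:trunc} and \eqref{eq:perturb}, the strong law follows once we find constants $0<K_n\le n^{1/4}$ with $K_n\to\infty$ and
\begin{equation}\label{eq:goal}
R_n(\sigma\one_{\{v>K_n\}})\longrightarrow0\qquad\text{a.s.}
\end{equation}

\subsection{Maximal inequalities over the sampling frequency}

\begin{proposition}\label{prop:max}
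Suppose that $\int_0^Tv_sds\le a$ for a constant $a>0$, and let $N\in\N$.
\begin{itemize}
\item[(i)] For every semigroup, $\Prob\big(\max_{n\le N}R_n(\sigma)>Ca\Log_1N\big)\le C/\Log_1N$.
\item[(ii)] If $\cS$ is quasi-contractive, $\Prob\big(\max_{n\le N}R_n(\sigma)>Ca\Log_4N\big)\le C/\Log_4N$.
\item[(iii)] If $\sigma$ is deterministic, $\EE[\sup_{n}R_n(\sigma)]\le Ca$ for every semigroup.
\end{itemize}
\end{proposition}

\begin{proof}[Proof of (i)]
Apply Lemma \ref{lem:osc} to $\phi_s=\cS^n_s\sigma_s$ and $\rho_i=t_i$, with both constants equal to $M^2a$ and with $x=2\Log_1N$. It shows that $R_n(\sigma)>3c_1M^2a\Log_1N$ has probability at most $(e+N)^{-2}$. Now sum over $n\le N$.
\end{proof}

\begin{proof}[Proof of (ii)]
\emph{Step 1: reduction to a martingale.} An equivalent norm changes $R_n$ and $v$ by bounded factors. After rescaling $\sigma$, we may thus assume that $\|\cS(t)\|_{\op}\le e^{\kappa t}$ and $a=1$. Following \cite{HS2001}, we use (F2) to write $e^{-\kappa t}\cS(t)=P\,\mathcal U(t)|_H$. Put
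\[
X_t=\int_0^te^{-\kappa s}\,\mathcal U(-s)\sigma_s\,dW_s,\qquad A_t=\int_0^te^{-2\kappa s}v_s\,ds\le1.
\]
Then $\varepsilon(s,t)=e^{\kappa t}P\,\mathcal U(t)(X_t-X_s)$, and so
\begin{equation}\label{eq:dilation}
R_n(\sigma)\le e^{2\kappa T}\sum_i\|X_{t_i}-X_{t_{i-1}}\|^2.
\end{equation}

\emph{Step 2: two scales.} Let $m=2^r$ be the least power of two with $m\ge2\Log_2N$. Then $r+1$ lies between two universal positive multiples of $\Log_3N$. Set $\tau_0=0$, $\tau_m=T$ and
\[
\tau_l=\inf\{t:A_t\ge l/m\}\wedge T,\qquad0<l<m.
\]
Thus $A_{\tau_l}-A_{\tau_{l-1}}\le1/m$. For $k\ge0$, let $\mathcal P_k$ be the partition of $[0,T]$ generated by the $\tau_l$ and the multiples of $2^{-k}$. Define
\[
Z_k=\sum_{I\in\mathcal P_k}\osc(X;I)^2,\qquad
V=\max_{0\le l_0<\dots<l_p\le m}\ \sum_{j=1}^p\|X_{\tau_{l_j}}-X_{\tau_{l_{j-1}}}\|^2,
\]
where the maximum is also taken over $p$.

Let $2^k\le n<2^{k+1}$. A sampling interval $[t_{i-1},t_i]$ has at most one multiple of $2^{-k}$ in its interior. Cut the interval at the first and the last $\tau_l$ that it contains, if there are any. Cut it also at that multiple of $2^{-k}$, unless the multiple lies between these two times. This gives at most one piece of the form $[\tau_l,\tau_{l'}]$ and at most three further pieces, which lie in distinct cells of $\mathcal P_k$. A cell of $\mathcal P_k$ has length less than $2\Delta_n$, so it overlaps at most three sampling intervals. Therefore
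\begin{equation}\label{eq:twoscale}
\sum_i\|X_{t_i}-X_{t_{i-1}}\|^2\le4V+12Z_k,\qquad2^k\le n<2^{k+1}.
\end{equation}

\emph{Step 3: the fine scale.} The points of $\mathcal P_k$, listed in increasing order with repetitions, are stopping times. Lemma \ref{lem:osc} with $a=1$, $b=1/m$ and $x=m$ gives $\Prob(Z_k>2c_1)\le e^{-m}\le(\Log_1N)^{-2}$. There are at most $3\Log_1N$ values of $k$ with $2^k\le N$. Hence
\begin{equation}\label{eq:fine}
\Prob\Big(\max_{2^k\le N}Z_k>2c_1\Big)\le3/\Log_1N.
\end{equation}

\emph{Step 4: the coarse scale.} We show that $V$ is at most of order $\log\log m$. For sums of independent variables this is known from \cite{Qian1998} and \cite{LL2015}, and we use the same kind of dyadic covering. For $0\le q\le r$ and $0\le i<2^{r-q}$, let
\[
G_{q,i}=m2^{-q}\osc\big(X;[\tau_{i2^q},\tau_{((i+2)2^q)\wedge m}]\big)^2.
\]
Lemma \ref{lem:osc} for a single interval gives $\Prob(G_{q,i}>2c_1(1+x))\le e^{-x}$. With $u=2c_1(1+2\log(r+1))$ it follows that $\EE[(G_{q,i}-u)^+]\le2c_1(r+1)^{-2}$.

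To a pair $l<l'$ assign the $q$ with $2^{q-1}<l'-l\le2^q$, and $i=\lfloor l2^{-q}\rfloor$. Then
\[
\|X_{\tau_{l'}}-X_{\tau_l}\|^2\le\frac{2^q}mG_{q,i}\le\frac{2u(l'-l)}m+\frac{2^q}m(G_{q,i}-u)^+.
\]
At most two of the consecutive pairs in a sequence $l_0<\dots<l_p$ receive the same $(q,i)$. Hence
\[
V\le2u+2\sum_{q,i}\frac{2^q}m(G_{q,i}-u)^+.
\]
The last term has expectation at most $4c_1/(r+1)$. So $\Prob(V>2u+1)\le C/\Log_3N$, and $u\le C\Log_4N$. Together with \eqref{eq:dilation}, \eqref{eq:twoscale} and \eqref{eq:fine}, this proves (ii).
\end{proof}

\begin{proof}[Proof of (iii)]
Let $\mu(ds)=v_sds$. By scaling we may assume that $\mu([0,T])=1$. For a closed interval $I\subset[0,T]$, let $O_I$ be the supremum of $\|\varepsilon(s,t)\|$ over $s\le t$ in $I\cap(\mathbb Q\cup T\mathbb Q)$. These variables are independent for non-overlapping intervals.

\emph{Step 1: we show that $\EE[O_I^4]\le C\mu(I)^2$.} We may assume that $\mu(I)>0$. Let $b$ be the left endpoint of $I$. For $q\ge0$ and $0\le i\le2^q$, let $s_{q,i}$ be the least $s\in I$ with $\mu([b,s])=i2^{-q}\mu(I)$. Put
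\[
Z=\sum_{q\ge0}\max_{1\le i\le2^q}\|\varepsilon(s_{q,i-1},s_{q,i})\|.
\]
By \eqref{eq:BDG}, $\|Z\|_{L^4}\le C\sum_q2^{q/4}(2^{-q}\mu(I))^{1/2}\le C'\mu(I)^{1/2}$.

Fix $t\in I$. Let $u_q$ be the largest $s_{q,i}$ not exceeding $t$, and $u_{-1}=b$. Either $u_{q-1}=u_q$, or these are neighbouring points of generation $q$. Since $\mu([u_q,t])\to0$,
\[
\varepsilon(b,t)=\sum_{q\ge0}\cS(t-u_q)\,\varepsilon(u_{q-1},u_q)\qquad\text{in }L^2.
\]
Thus $\|\varepsilon(b,t)\|\le MZ$ almost surely. The identity $\varepsilon(s,t)=\varepsilon(b,t)-\cS(t-s)\varepsilon(b,s)$ then gives $O_I\le M(1+M)Z$.

\emph{Step 2: dyadic intervals.} Let $\mathcal D_k$ be the partition of $[0,T]$ into $2^k$ intervals of equal length. If $\Delta_n>T$, then $R_n=0$. Otherwise choose $k\ge0$ with $T2^{-k-1}<\Delta_n\le T2^{-k}$. A sampling interval $[s,t]$ has at most one point $c$ of $\mathcal D_k$ in its interior, and $\varepsilon(s,t)=\cS(t-c)\varepsilon(s,c)+\varepsilon(c,t)$. A cell of $\mathcal D_k$ overlaps at most three sampling intervals. So
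\begin{equation}\label{eq:dyadic}
\sup_nR_n(\sigma)\le6M^2\sup_k\sum_{I\in\mathcal D_k}O_I^2.
\end{equation}

\emph{Step 3: sorting by mass.} Say that $I\in\bigcup_k\mathcal D_k$ has class $j\ge0$ if $2^{-j-1}<\mu(I)\le2^{-j}$. Intervals of mass zero contribute nothing to \eqref{eq:dyadic}. Let $\mathcal Q_j$ be the set of maximal intervals of class $j$. They do not overlap, so there are at most $2^{j+1}$ of them.

For $Q\in\mathcal Q_j$ and each $k$, at most one $I\in\mathcal D_k$ of class $j$ lies in $Q$, because two would have total mass above $2^{-j}$. The levels $k$ at which there is one form an integer interval $[k_Q,k_Q']$. For that $I$ we have $O_I\le O_Q$ and $\mu(Q)\le2\mu(I)$. Put $\zeta_Q=O_Q^2-\EE[O_Q^2]$. Step 1 gives $\EE[O_Q^2]\le C\mu(Q)$, and therefore
\[
\sum_{I\in\mathcal D_k}O_I^2\le2C+\sum_{j\ge0}\Big|\sum_{Q\in\mathcal Q_j}\big(\one_{\{k_Q\le k\}}-\one_{\{k_Q'<k\}}\big)\zeta_Q\Big|.
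\]
For fixed $j$ the $\zeta_Q$ are independent and centred. The inner sum is thus a difference of two martingales in $k$. By Doob's inequality, its supremum over $k$ has expectation at most
\[
4\Big(\sum_{Q\in\mathcal Q_j}\EE[O_Q^4]\Big)^{1/2}\le C'2^{-j/2}.
\]
Summing over $j$ and using \eqref{eq:dyadic} proves (iii).
\end{proof}

\subsection{Proofs of Theorem \ref{thm:main} and Proposition \ref{prop:rate}}\label{sec:mainproof}

\begin{proof}[Proof of Theorem \ref{thm:main}(i)]
In each case we choose integers $1=N_0<N_1<\cdots$ and put
\[
K_n=N_j^{1/4}\quad\text{for }N_j\le n<N_{j+1},\qquad\sigma^{(j)}=\sigma\one_{\{v>N_j^{1/4}\}}.
\]
For \eqref{eq:goal} it is then enough that $\max_{n<N_{j+1}}R_n(\sigma^{(j)})\to0$ almost surely as $j\to\infty$.

Let $\varphi=\Log_1$ under Assumption \ref{as:general} and $\varphi=\Log_4$ under Assumption \ref{as:contractive}. Let $N_j$ be the least positive integer with $\varphi(N_j)\ge2^j$. This sequence increases strictly, because $\varphi(1)<2$ and $\varphi(n+1)-\varphi(n)<1$. Moreover $2^j\le\varphi(N_{j+1}-1)<2^{j+1}$ and $\varphi(N_j^{1/4})\ge2^{j-2}$. Hence
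\begin{equation}\label{eq:tail}
2^j\int_0^T\|\sigma_s^{(j)}\|_{\HS}^2\,ds\le4\int_0^Tv_s\varphi(v_s)\one_{\{v_s>N_j^{1/4}\}}\,ds\longrightarrow0\qquad\text{a.s.}
\end{equation}
Fix $\eta>0$. Let $\bar\sigma^{(j)}$ equal $\sigma^{(j)}$ until $\int_0^t\|\sigma^{(j)}_s\|^2_{\HS}ds$ reaches $\eta2^{-j}$, and zero afterwards. Proposition \ref{prop:max}(i) or (ii) gives
\[
\Prob\Big(\max_{n<N_{j+1}}R_n(\bar\sigma^{(j)})>2C\eta\Big)\le C2^{-j}.
\]
By \eqref{eq:tail}, almost surely the stopping takes effect for only finitely many $j$. The Borel--Cantelli lemma therefore yields $\limsup_j\max_{n<N_{j+1}}R_n(\sigma^{(j)})\le2C\eta$ almost surely. Letting $\eta\downarrow0$ along a sequence settles these two cases.

Next let $\sigma$ be deterministic. Choose the $N_j$ so that $\int_0^T\|\sigma^{(j)}_s\|^2_{\HS}ds\le2^{-j}$ for $j\ge1$. By Proposition \ref{prop:max}(iii), $\sum_j\sup_nR_n(\sigma^{(j)})$ has finite expectation. Hence \eqref{eq:goal} holds, and $\sup_t\|\Gamma_t^n(\sigma)-\Gamma_t\|_1\to0$ almost surely.

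Under Assumption \ref{as:indep}, condition on $\sigma$ as an element of $L^2([0,T];L_{\HS}(U,H))$. The countable family of integrals $\varepsilon(t_{i-1},t_i)$, indexed by $n$ and $i$, then has the law of the corresponding Wiener integrals. By the deterministic case, the convergence of $\Gamma^n(\sigma)$ has conditional probability one.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(ii)]
Take $K_n=n^{1/4}$. Stopping and the It\^o isometry give, for $x,\eta>0$,
\[
\Prob\big(R_n(\sigma\one_{\{v>K_n\}})>x\big)\le\frac{M^2\eta}x+\Prob\Big(\int_0^Tv_s\one_{\{v_s>K_n\}}ds\ge\eta\Big).
\]
So \eqref{eq:goal} holds in probability. The first claim follows from Proposition \ref{prop:trunc}, \eqref{eq:perturb} and \eqref{eq:drift}.

In particular, $R_n(\sigma)\to\int_0^Tv_sds$ in probability. Under the moment condition the expectations converge as well, by the It\^o isometry and dominated convergence. By Scheff\'e's lemma the $R_n(\sigma)$ are uniformly integrable. The supremum in \eqref{eq:SLLN} is at most $2R_n(\sigma)+2M^2(\int_0^T\|\alpha_s\|ds)^2+\int_0^Tv_sds$, so it tends to zero in mean.
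\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:rate}]
On the event $\{\sup_sv_s\le K\}$ the stochastic integrals built from $\sigma$ and from $\sigma\one_{\{v\le K\}}$ agree almost surely. We may therefore assume that $v\le K$. Lemma \ref{lem:bounded} and the Borel--Cantelli lemma show that, almost surely, $\sup_t\|D^n_t\|_{\HS}=O(\sqrt{\Delta_n\log n})$ and $R_n(\sigma)=O(1)$. Furthermore,
\[
\|\cS^n_s\sigma_s(\cS^n_s\sigma_s)^*-\sigma_s\sigma_s^*\|_{\HS}\le(1+M)\sqrt K\,\|(I-\cS^n_s)\sigma_s\|_{\op},
\]
and $\|\Gamma_t-\Gamma_{\lfloor nt\rfloor/n}\|_{\HS}\le K\Delta_n$. Finally, the sum in \eqref{eq:drift} is at most $M^2\Delta_n\int_0^T\|\alpha_s\|^2ds$. By \eqref{eq:perturb}, the drift contributes $O(\sqrt{\Delta_n})$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:scalar}}
The process will make Gaussian steps in very short bursts. We choose the pauses between the bursts so that, whatever the outcome, some sampling frequency groups the steps in an unfavourable way.

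Let $m=2^r$ and $\xi\in\R^m$. A \emph{dyadic block} is a set $\{i2^q+1,\dots,(i+1)2^q\}\subset\{1,\dots,m\}$. The \emph{value} of a partition of $\{1,\dots,m\}$ is $\sum_I(\sum_{l\in I}\xi_l)^2$, where $I$ runs through its parts. Let $V_r(\xi)$ be the largest value of a partition into dyadic blocks.

The first lemma is a discrete form of the iterated-logarithm effect in the variation of Brownian paths, cf.\ \cite{Taylor1972} and \cite{LL2015}. The second says that an optimal partition can be placed in a nested family that is built without looking ahead. Both are proved in the Appendix.

\begin{lemma}\label{lem:gauss}
If $\xi$ has independent standard normal coordinates, then $\Prob\big(V_r(\xi)\ge\frac14m\log r\big)\to1$ as $r\to\infty$.
\end{lemma}

\begin{lemma}\label{lem:nested}
For every $r\ge0$ there are an integer $1\le J\le2^{m-1}$ and Borel functions $h_l=h_l(\xi_1,\dots,\xi_l)\in\{0,\dots,J\}$, $1\le l<m$, with the following property. For $1\le k\le J$, let $\pi_k$ be the partition into consecutive blocks that separates $l$ from $l+1$ exactly when $k\le h_l$. Then, for every $\xi\in\R^m$, some $\pi_k$ has value $V_r(\xi)$.
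\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:scalar}]
\emph{Step 1: parameters.} Let $\Lambda(r)=2^{r2^{2^r}}$, so that $m^J\le\Lambda(r)$. There is a universal $c$ with $\Log_4\Lambda(r+1)\le c\log r$ for $r\ge2$. For $\Lambda(r)\le x<\Lambda(r+1)$ we thus have $\psi(\Lambda(r))/\log r\le c\,\psi(x)/\Log_4x$. Consequently $\liminf_r\psi(\Lambda(r))/\log r=0$.

For each $j\ge1$ choose $r_j$ such that
\[
\log r_j\ge4^j\big(1+\psi(\Lambda(r_j))\big)
\]
and such that the probability in Lemma \ref{lem:gauss} is at least $1-2^{-j}$. Put $a_j=2^j/\log r_j\le2^{-j}$.

\emph{Step 2: the volatility on $(2^{-j},2^{1-j}]$.} Let $m$, $J$ and $h_l$ correspond to $r=r_j$. Divide the interval into $m^{J+1}$ equal slots, open on the left and numbered from $0$. We activate the slots $x_1<\dots<x_m$, defined recursively by $x_1=0$ and
\[
x_{l+1}=m^{h_l}\big(\lfloor x_l/m^{h_l}\rfloor+1\big),\qquad h_l=h_l(\xi_1,\dots,\xi_l).
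\]
Here $\xi_l$ is the increment of $W$ over slot $x_l$, divided by the square root of the slot length.

By induction, every base-$m$ digit of $x_l$ is at most $l-1$. Indeed, for $l<m$ the recursion raises the digit in position $h_l$ by one, without a carry, and sets the lower digits to zero. Hence $x_m<m^{J+1}$, and
\begin{equation}\label{eq:digits}
\lfloor x_{l+1}/m^k\rfloor\ne\lfloor x_l/m^k\rfloor\quad\Longleftrightarrow\quad k\le h_l.
\end{equation}
The number $x_{l+1}$ is known when slot $x_l$ ends. So the active slots begin at stopping times, and $\xi_1,\dots,\xi_m$ are independent standard normal variables.

Let $\sigma_s=(a_j2^jm^J)^{1/2}$ on the active slots and $\sigma_s=0$ on the others. Doing this for every $j$ defines a predictable process. On $(2^{-j},2^{1-j}]$ we have $\sigma^2\le\Lambda(r_j)$, and the integral of $\sigma^2$ over each active slot is $a_j/m$. Therefore
\[
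\int_0^1\sigma_s^2(1+\psi(\sigma_s^2))\,ds\le\sum_{j\ge1}a_j\big(1+\psi(\Lambda(r_j))\big)\le1.
\]

\emph{Step 3: divergence.} For $1\le k\le J$ consider $n=2^jm^{J+1-k}$, a power of two with $n\ge2^j$. Its grid contains $2^{-j}$ and $2^{1-j}$, and each sampling interval between these points consists of $m^k$ slots. By \eqref{eq:digits}, these sampling intervals group the active slots according to $\pi_k$. The increment of $Y$ over slot $x_l$ is $(a_j/m)^{1/2}\xi_l$.

By Lemma \ref{lem:nested}, the realised variance for one of these $n$ is at least $(a_j/m)V_{r_j}(\xi)$. With probability at least $1-2^{-j}$, this is at least $\frac14a_j\log r_j=2^{j-2}$. The Borel--Cantelli lemma finishes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:semigroup}}
This time the pauses make the semigroup erase every negative step. The positive steps then add up in a conditional basis. Such bases are a familiar source of counterexamples in semigroup theory, see \cite{BC1991}. The passage from an evolution family to a semigroup is that of \cite{Howland1974}.

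\begin{proof}[Proof of Theorem \ref{thm:semigroup}]
Fix $\gamma\in(\beta,1)$, and let $m$ run through $2,4,8,\dots$.

\emph{Step 1: the basis.} Let $w$ be the probability density on $(-\pi,\pi)$ proportional to $|x|^{-\gamma}$. Let $E_m$ be $\R^m$ with the Hilbert norm given by
\[
\|b\|_{E_m}^2=\int_{-\pi}^\pi\Big|\sum_{k=1}^mb_ke^{\mathrm ikx}\Big|^2w(x)\,dx.
\]
The coordinate vectors $e_k$ have norm one. For $0\le k\le m$, let $P_k$ keep the first $k$ coordinates and set the others to zero. By (F3), $\|P_k\|_{\op}\le M_\gamma$ for a constant independent of $k$ and $m$. On $\{|x|\le1/m\}$, a set of $w$-mass $(\pi m)^{\gamma-1}$, we have $\cos(kx)\ge1/2$ for $k\le m$. Thus
\begin{equation}\label{eq:positive}
\|b\|_{E_m}^2\ge\frac{m^{\gamma-1}}{4\pi}\Big(\sum_kb_k\Big)^2\qquad\text{if all }b_k\ge0.
\end{equation}

\emph{Step 2: the semigroup.} Each integer $1\le z<2^m$ is an odd multiple of $2^{m-k}$ for exactly one $k=k(z)\in\{1,\dots,m\}$. For real $x\le y$, let $G(x,y)$ be the product of the $P_{k(z)-1}$ over all such $z$ in $(x,y]$. The empty product is $P_m=I$. Since $P_kP_l=P_{k\wedge l}$, every $G(x,y)$ is one of the $P_k$. Also $G(y,y')G(x,y)=G(x,y')$ for $x\le y\le y'$. Hence
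\[
(\mathcal T_m(t)g)(y)=G(y-t,y)\,g(y-t)
\]
defines a semigroup on $H_m=L^2(\R;E_m)$ that is bounded by $M_\gamma$. The function $\mathcal T_m(t)g$ differs from $g(\cdot-t)$ only on a set of measure at most $2^mt$, and there by at most $(1+M_\gamma)\|g(\cdot-t)\|_{E_m}$. So $\mathcal T_m$ is strongly continuous.

Put $\lambda_m=2^{-2m-3}$ and
\[
H=\bigoplus_mH_m,\qquad\cS(t)=\bigoplus_m\mathcal T_m(t/\lambda_m).
\]
This semigroup is bounded by $M_\gamma$. It is strongly continuous on the dense set of finite sums, hence on $H$.

\emph{Step 3: the volatility.} Let $\delta_m=2^m\lambda_m=2^{-m-3}$ and $a_m=m^{-(\beta+\gamma)/2}$. The intervals $(\delta_m,2\delta_m]$ are disjoint. On the $m$th one we use the rescaled time $u=(s-\delta_m)/\lambda_m\in(0,2^m]$.

Start from $x_0=0$. For $k=1,\dots,m$, let the $k$th slot consist of the times $s$ with
\[
x_{k-1}+\frac{k-1}{4m}<u\le x_{k-1}+\frac k{4m}.
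\]
Let $\xi_k$ be the normalised increment of $W$ over this slot, and set
\[
x_k=x_{k-1}+2^{m-k}\one_{\{\xi_k<0\}}.
\]
The slots follow one another and begin at stopping times. So the $\xi_k$ are independent standard normal variables. Note that $x_{k-1}$ is a multiple of $2^{m-k+1}$ and that $x_m<2^m$.

With $\chi_u=2\cdot\one_{(u,u+1/4)}$, a unit vector of $L^2(\R)$, define
\[
\sigma_s=(4a_m/\lambda_m)^{1/2}\chi_ue_k\in H_m\qquad\text{for $s$ in the $k$th slot}.
\]
Outside all slots let $\sigma_s=0$. This process is predictable. On $(\delta_m,2\delta_m]$ the integral of $v$ equals $a_m$, and $v\le2^{2m+5}$. Hence $\int_0^1v_s(\Log_1v_s)^\beta ds$ is at most a constant times $\sum_ma_mm^\beta=\sum_mm^{-(\gamma-\beta)/2}$. This sum over powers of two is finite.

\emph{Step 4: only the positive steps survive.} We claim that
\begin{equation}\label{eq:erase}
G(x_{k-1},x_m)e_k=\one_{\{\xi_k\ge0\}}e_k.
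\end{equation}
If $\xi_k<0$, then $z=x_k$ lies in $(x_{k-1},x_m]$ and is an odd multiple of $2^{m-k}$. The product then contains $P_{k-1}$, which annihilates $e_k$. If $\xi_k\ge0$, then $x_m-x_{k-1}<2^{m-k}$. Every integer $z\in(x_{k-1},x_m]$ then has $k(z)>k$, so every factor fixes $e_k$. This proves \eqref{eq:erase}.

Fix an integer $0\le x<2^m$. The times $t=\delta_m+\lambda_mu'$ with $u'\in[x+\frac14,x+\frac34]$ form a closed interval of length $\lambda_m/2$ in $(0,2\delta_m]$. Their reciprocals fill a closed interval of length at least $\lambda_m/(8\delta_m^2)=1$. So one of these times is $t=1/n$, for a deterministic integer $n=n(m,x)\ge2^{m+2}$.

Consider this $t$ and the corresponding $u'$. Slots with $x_{k-1}>x$ lie after $t$. A slot with $x_{k-1}\le x$ ends no later than $t$, and for $s$ in it
\[
\cS(t-s)\sigma_s=(4a_m/\lambda_m)^{1/2}\chi_{u'}\,G(x_{k-1},x)e_k.
\]
This holds because $\chi_u$ vanishes outside $(x_{k-1},x_{k-1}+1)$ and $\chi_{u'}$ vanishes outside $(x,x+1)$. The right-hand side is constant on the slot and known at its beginning, and the slot has length $\lambda_m/(4m)$. The $H_m$-component of $Y_{1/n}$ is therefore almost surely
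\[
(a_m/m)^{1/2}\chi_{u'}\sum_{k:\,x_{k-1}\le x}\xi_k\,G(x_{k-1},x)e_k.
\]
On the event $\{x_m=x\}$ this equals $(a_m/m)^{1/2}\chi_{u'}\sum_k\xi_k^+e_k$, by \eqref{eq:erase}.

\emph{Step 5: divergence.} Since $\EE[\xi_k^+]=(2\pi)^{-1/2}>1/4$, Chebyshev's inequality gives $\Prob(\sum_k\xi_k^+<m/4)=O(1/m)$. This is summable over the powers of two. By \eqref{eq:positive} and the Borel--Cantelli lemma, almost surely for all large $m$,
\[
\|Y_{1/n(m,x_m)}\|^2\ge\frac{a_m}m\cdot\frac{m^{\gamma-1}}{4\pi}\cdot\frac{m^2}{16}=\frac{m^{(\gamma-\beta)/2}}{64\pi}.
\]
Finally, $Y_0=0$, so the first summand of $\SRV^n_1$ is $Y_{1/n}^{\otimes2}$. All summands are positive operators, and thus $\|\SRV_1^n\|_{\op}\ge\|Y_{1/n}\|^2$.
\end{proof}

\section{Discussion and outlook}\label{sec:disc}

The weak law for the semigroup-adjusted realised covariation holds in every model \eqref{eq:Y}. The strong law does not, and its validity depends on leverage and on the geometry of the semigroup. A volatility that reacts to the noise can steer the path towards an unfavourable sampling frequency. Under a quasi-contractive semigroup this inflates the estimate by at most a factor of order $\Log_4N$ among the first $N$ frequencies. Under a general semigroup the factor can be any power of $\log N$ below the first.

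The process in Theorem \ref{thm:semigroup} has no modification with bounded paths. Whether stochastic convolutions with square-integrable integrands are continuous for every $C_0$-semigroup is a question discussed as open in \cite{NV2020}. We claim no priority for this by-product. None of the positive results above uses path regularity of $Y$.

Several questions remain. For general semigroups the threshold has been located only among the powers of the logarithm, and we do not know whether a weight such as $\Log_1/\Log_2$ suffices. We have not shown that the logarithm in Proposition \ref{prop:rate} is necessary. Drivers with jumps would need a substitute for Lemma \ref{lem:osc}.

\appendix
\section{Proofs of some technical results}

\begin{proof}[Proof of Lemma \ref{lem:osc}]
Let $z_i=\osc(X;[\rho_{i-1},\rho_i])^2/(c_1b)$ and $y_i=w_i/b\in[0,1]$. Write $\EE_{i-1}$ for the conditional expectation given $\mathcal F_{\rho_{i-1}}$. From \eqref{eq:BDG}, $p^p\le e^pp!$ and $y_i^p\le y_i$ we get
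\[
\EE_{i-1}[e^{z_i}]\le1+\sum_{p\ge1}\frac{(c_0p)^p}{p!\,c_1^p}\EE_{i-1}[y_i^p]\le1+\sum_{p\ge1}3^{-p}\,\EE_{i-1}[y_i]=1+\tfrac12\EE_{i-1}[y_i].
\]
For $z\ge0$ and $0\le y\le1$ one has $e^{z-y}\le e^z-1+e^{-y}\le e^z-y/2$. Hence $\EE_{i-1}[e^{z_i-y_i}]\le1$. Successive conditioning and $\sum_iy_i\le a/b$ give $\EE[\exp(\sum_iz_i)]\le e^{a/b}$. The claim follows from Markov's inequality.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:gauss}]
Call a dyadic block $I$ good if $(\sum_{l\in I}\xi_l)^2\ge\frac12|I|\log r$. Fix an index, and let $I_0\subset\dots\subset I_r$ be the dyadic blocks that contain it. The sum over $I_q$ is the sum over $I_{q-1}$ plus an $N(0,2^{q-1})$ variable that is independent of the coordinates in $I_{q-1}$. The block $I_q$ is good if this variable has the sign of the previous sum and modulus at least $(2^{q-1}\log r)^{1/2}$. That event has conditional probability $p_r=\Prob(\xi_1\ge\sqrt{\log r})$.

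So the index lies in no good block with probability at most $(1-p_r)^r$. This tends to zero, because $p_r\sim(2\pi r\log r)^{-1/2}$. By Markov's inequality, the good blocks cover at least $m/2$ indices with probability at least $1-2(1-p_r)^r$. On that event, the maximal good blocks and the remaining singletons form a dyadic partition of value at least $\frac14m\log r$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:nested}]
For $r=0$ take $J=1$. Suppose that $J$ and $(h_l)$ have been constructed for $m=2^r$. Split a vector of $\R^{2m}$ into halves $\xi=(\xi',\xi'')$. Then
\begin{equation}\label{eq:recursion}
V_{r+1}(\xi)=\max\Big\{\Big(\sum_{l=1}^{2m}\xi_l\Big)^2,\ V_r(\xi')+V_r(\xi'')\Big\}.
\end{equation}
Let $k'$ and $k''$ be the least indices in $\{1,\dots,J\}$ whose partitions attain $V_r(\xi')$ and $V_r(\xi'')$, respectively. Put $\tilde J=J^2+1\le2^{2m-1}$ and, for $1\le l<m$,
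\[
\tilde h_l=Jh_l(\xi'),\qquad\tilde h_m=J^2,\qquad\tilde h_{m+l}=(k'-1)J+h_l(\xi'').
\]
Since $k'$ depends on $\xi'$ only, each $\tilde h_l$ is a Borel function of $\xi_1,\dots,\xi_l$.

All these numbers are at most $J^2$. The partition with index $\tilde J$ is therefore a single block, and it attains the first term in \eqref{eq:recursion}.

Now take $k=(k'-1)J+k''\le J^2$. Its partition separates $m$ from $m+1$. Moreover, for $1\le l<m$,
\[
k\le\tilde h_l\iff k'\le h_l(\xi'),\qquad k\le\tilde h_{m+l}\iff k''\le h_l(\xi'').
\]
So this partition attains the second term in \eqref{eq:recursion}.
\end{proof}

\end{document}
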